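\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Limits of the Expressivity of Contradiction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Campbell, Ibaibarriaga, and Reyzin proved that the contradiction graphs of a concept class determine its VC dimension, its Littlestone dimension, and its realizable samples of each fixed length. Their proofs need either repeated examples or an infinite domain. We determine what survives when both are removed. On $n$ points, the duplicate-free graph of order $m$ decides whether either dimension is at least $m$, provided that $n\ne m+1$. This one exception cannot be removed: for each of the two dimensions and all large $n$, we construct classes of dimensions $n-1$ and $n-2$ whose duplicate-free graphs are isomorphic at every order. We also show that the duplicate-free graphs determine the samples of length $m\le n$ if and only if $n\ge 2m-2$.

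We then show that reconstruction does not extend to universal learning, even with repeated examples and an infinite domain. There are three classes with the same contradiction graphs whose optimal universal learning rates are exponential, linear, and arbitrarily slow.
\end{abstract}

\section{Introduction}\label{sec:intro}

The contradiction graph $G_m(H)$ of a class $H\subseteq\bits^X$ records which pairs of realizable length-$m$ samples disagree on a point. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY} used these graphs to characterize private learnability, and asked what else they express. Campbell, Ibaibarriaga, and Reyzin~\cite{CIR} gave a broad answer. They showed that $\VC(H)\ge m$ exactly when $G_m(H)$ contains a \emph{cube-trace clique}, that $G_m(H)$ decides whether $\Ldim(H)\ge m$, and that the sequence of graphs determines the samples of each fixed length up to signed relabeling.

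These proofs isolate a single example by repeating it $m$ times. On an infinite domain one can pad the example with fresh points instead, so the results also hold for the \emph{duplicate-free} graphs $G^{\df}_m(H)$. For duplicate-free graphs on finite domains, \cite{CIR} gives a three-point counterexample to reconstruction. Its two classes have the same VC dimension and the same Littlestone dimension, and they differ only on samples that exhaust the domain. This leaves the following question.

\begin{problem}\label{prob:finite}
How large must a finite domain be for the duplicate-free graphs to decide whether $\VC(H)\ge m$, to decide whether $\Ldim(H)\ge m$, or to determine the samples of length $m$?
\end{problem}

Our main results answer Problem~\ref{prob:finite}; see Figure~\ref{fig:summary}. For the two dimensions, the answer is not monotone in $n=|X|$. Two spare points are enough, and so are none, but one spare point is not. When $n=m+1$, we cut the Boolean cube along a wall and exchange two coordinates on one side of it. This changes the dimension and leaves every duplicate-free graph intact. So no property of these graphs, cube-trace or otherwise, characterizes either dimension on all finite domains.

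For reconstruction, the threshold is $n=2m-2$. Above it, the single graph $G_m^{\df}(H)$ determines the samples of length $m$. At the threshold, this graph confuses exactly one pair of classes up to relabeling, and the graph of order $1$ separates them. Below it, the whole sequence does not suffice.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c|l}
 & $n=m$ & $n=m+1$ & $m+2\le n\le 2m-3$ & $n\ge 2m-2$ & Theorems\\ \hline
$\VC(H)\ge m$ & $\checkmark$ & $\times$ & $\checkmark$ & $\checkmark$ & \ref{thm:vc}, \ref{thm:vc-twist}\\
$\Ldim(H)\ge m$ & $\checkmark$ & $\times$ & $\checkmark$ & $\checkmark$ & \ref{thm:ldim}, \ref{thm:ldim-twist}\\
Length-$m$ samples & $\times$ & $\times$ & $\times$ & $\checkmark$ & \ref{thm:reconstruct}, \ref{thm:below}
\end{tabular}
\caption{What the sequence of duplicate-free graphs determines on $n$ points, for $m\ge23$. The positive results hold for every $m$.}
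\label{fig:summary}
\end{figure}

A second restriction in~\cite{CIR} is that the relabeling may depend on the sample length. That paper closes by asking what this costs.

\begin{problem}[Campbell et al.~\cite{CIR}]\label{prob:uniform}
Among learning-theoretic properties that involve samples of unbounded length, which are determined by the contradiction graphs?
\end{problem}

A basic property of this kind is the optimal universal learning rate, which is always exponential, linear, or arbitrarily slow~\cite{BHMHY}. We show that one sequence of contradiction graphs can be compatible with all three rates (Theorem~\ref{thm:rates}).

\section{Related work}\label{sec:related}

VC dimension~\cite{VC} and Littlestone dimension~\cite{Littlestone} characterize PAC and online learnability. Bousquet et al.~\cite{BHMHY} showed that infinite analogues of these dimensions govern learning rates when the distribution is fixed and the sample size grows.

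The closest work is~\cite{CIR}. From it we take duplicate-free graphs, cube-trace cliques, and the view of a clique of size $2^m$ as a subcube partition. Its Example~5.8 is, up to relabeling, the case $m=n=3$ of our Theorem~\ref{thm:below}. Its final section hides an extra point among infinitely many blocks, and we use the same device in Section~\ref{sec:rates} to hide an entire class.

On a finite domain, the complement of a duplicate-free graph is an intersection graph of subcubes. Johnson and Markstr\"om~\cite{JM} studied extremal questions for such graphs. When $n=m+1$ they are line graphs, so reconstruction is related to Whitney's theorem on line graphs~\cite{Whitney32}. We use its distinction between stars and triangles in Lemma~\ref{lem:ball}. Our cutting operation is analogous to Whitney's twist along a two-vertex cut~\cite{Whitney33}. Finally, De Winter and Korb~\cite{DK} classified the permutations of the full cube that preserve prescribed distances. Our maps are defined only on an arbitrary subset of the cube.

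\section{Definitions and preliminaries}\label{sec:defs}

\subsubsection*{Learning theory}

Classes are nonempty, and we identify a concept with the set of points it labels $1$. A \emph{sample} is a finite sequence of labeled points. It is \emph{realizable} if some concept of the class agrees with it. We write $\VC(H)$ for the largest size of a set on which all labelings are realizable. We write $\Ldim(H)$ for the largest depth of a \emph{shattered tree}, that is, a complete binary decision tree whose root-to-leaf samples are all realizable. No path of a shattered tree repeats a point.

\begin{definition}[\cite{AMSY,CIR}]
For $m\ge1$, the graph $G_m(H)$ has the realizable length-$m$ samples as vertices, and joins two samples if they give some point opposite labels. The samples with $m$ distinct points induce the subgraph $G^{\df}_m(H)$.
\end{definition}

A \emph{signed relabeling} is a bijection between domains, combined with a flip of the labels at any set of points. Two classes \emph{agree at level $m$} if a signed relabeling carries the realizable length-$m$ samples of one onto those of the other. They are \emph{learning-equivalent} if they agree at every level. Classes that agree at level $m$ have isomorphic graphs $G_m$ and isomorphic graphs $G^{\df}_m$.

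\subsubsection*{Boolean hypercubes}

Until Section~\ref{sec:rates}, the domain $X$ has $n\ge m$ points, and
\[
k=n-m.
\]
A \emph{subcube} of $\bits^X$ fixes some coordinates and leaves the others \emph{free}. A \emph{face} is a subcube with exactly $k$ free coordinates. The concepts that agree with a duplicate-free sample of length $m$ form a face. The sample is realizable when this face meets $H$, and two samples contradict when their faces are disjoint.

For a face $T$, let $E(T)$ be the set of coordinates that $T$ fixes to $1$. Viewed as a point of the cube, $E(T)$ belongs to $T$ and is a subset of every point of $T$. For a $k$-set $D\subseteq X$, let $F_D$ be the face consisting of all subsets of $D$. These are the faces through $\emptyset$, and
\begin{equation}\label{eq:meet}
F_D\cap T\ne\emptyset\quad\Longleftrightarrow\quad E(T)\subseteq D.
\end{equation}

The \emph{closure} $\overline H\supseteq H$ consists of the points $g$ of the cube such that every face through $g$ meets $H$. It meets the same faces as $H$. Hence $H$ and $K$ agree at level $m$ if and only if a signed relabeling maps $\overline H$ onto $\overline K$.

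\subsubsection*{Graph theory}

Let $\Gamma_m(H)$ be the graph on the faces meeting $H$ in which disjoint faces are adjacent. Replacing each vertex by $m!$ nonadjacent copies gives $G^{\df}_m(H)$. An isomorphism preserves the classes of vertices with equal neighborhoods, together with their sizes, so
\[
G^{\df}_m(H)\cong G^{\df}_m(K)\quad\Longleftrightarrow\quad \Gamma_m(H)\cong\Gamma_m(K).
\]

An independent set of $\Gamma_m(H)$ has at most one face for each choice of $m$ fixed coordinates. If it has $\binom nm$ faces, their labels combine to a point of $\overline H$. Thus the maximum independent sets are the sets of all faces through a point of $\overline H$. In particular the graph determines $n$, and we may assume that classes with isomorphic graphs share the domain $X$.

It also follows that an isomorphism $f:\Gamma_m(H)\to\Gamma_m(K)$ induces a bijection $g\mapsto g'$ from $\overline H$ to $\overline K$ with
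\[
g\in T\quad\Longleftrightarrow\quad g'\in f(T).
\]
To \emph{center $f$ at $h\in\overline H$} is to flip labels in the two classes so that $h=h'=\emptyset$. Then $f$ permutes the faces $F_D$. The next lemma lists two quantities that $f$ preserves.

\begin{lemma}\label{lem:count}
Let $f$ be a centered isomorphism.
\begin{enumerate}[label=(\roman*)]
\item For all vertices $S,T$, possibly equal,
\[
\min\{|E(S)\cup E(T)|,\,k+1\}=\min\{|E(fS)\cup E(fT)|,\,k+1\}.
\]
In particular, $f$ preserves sizes and inclusions among the sets $E(T)$ of size at most $k$.
\item For every vertex $T$ with $|E(T)|\le k$ and every $g\in\overline H$,
\[
\min\{|E(T)\cup g|,\,2k+1\}=\min\{|E(fT)\cup g'|,\,2k+1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $u=|E(S)\cup E(T)|$. By~\eqref{eq:meet}, exactly $\binom{n-u}{m}$ faces through $\emptyset$ meet both $S$ and $T$. This number is preserved by $f$. It decreases strictly with $u$ until it reaches $0$ at $u=k+1$.

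For (ii), put $E=E(T)$ and $u=|E\cup g|$. Count the pairs of faces $(U,V)$ such that $\emptyset\in U$, $g\in V$, and $U$ meets both $T$ and $V$. This count is preserved by $f$. It equals the number of pairs of $k$-sets $(D_1,D_2)$ with $E\subseteq D_1$ and $g\subseteq D_1\cup D_2$. So it depends only on $|E|$ and $u$, and it is positive exactly when $u\le 2k$. Suppose it is positive and $x\notin E\cup g$. Since $k\le n-1$, some counted pair avoids $x$, so adding $x$ to $g$ lowers the count. Hence the count and $|E|$ determine $\min\{u,2k+1\}$, and $|E|$ is preserved by (i).
\end{proof}

Write $d$ for Hamming distance. Centering at $h$ and taking $E(T)=\emptyset$ in (ii) gives
\begin{equation}\label{eq:dist}
\min\{d(g,h),\,2k+1\}=\min\{d(g',h'),\,2k+1\}\qquad(g,h\in\overline H).
\end{equation}

We need one standard fact. The \emph{Johnson graph} $J(s,r)$ has the $r$-subsets of an $s$-set as vertices, and joins two of them if their union has size $r+1$.

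\begin{theorem}[see~\cite{RD}]\label{thm:johnson}
If $s>2r\ge2$, then every automorphism of $J(s,r)$ is induced by a permutation of the $s$-set.
\end{theorem}

\section{Cube-trace cliques on finite domains}\label{sec:cubetrace}

We first show that the criterion of~\cite{CIR} remains valid without repeated examples whenever $n\ne m+1$.

\begin{definition}[Cube-trace clique~\cite{CIR}]
A clique $Q$ of size $2^m$ is a \emph{cube-trace clique} if some bijection $\phi:Q\to\bits^m$ has the following property: for every vertex $T$ of the graph, the members of $Q$ not adjacent to $T$ are mapped onto a subcube.
\end{definition}

Such a clique exists in $G^{\df}_m(H)$ if and only if one exists in $\Gamma_m(H)$. Any clique of size $2^m$ in $\Gamma_m(H)$ consists of $2^m$ disjoint faces of size $2^k$, so it partitions the cube. We call its members \emph{cells}.

The proof in~\cite{CIR} tests the clique against samples that contradict it at only one point. On a small domain, such samples need not exist. We instead average over all faces through one concept.

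\begin{theorem}\label{thm:vc}
Let $n\ge m$ and $n\ne m+1$. Then $\VC(H)\ge m$ if and only if $G^{\df}_m(H)$ contains a cube-trace clique.
\end{theorem}

\begin{proof}
The labelings of a shattered $m$-set form a cube-trace clique in $G_m(H)$~\cite[Proposition~4.2]{CIR}. They are duplicate-free, so they also form one in $G^{\df}_m(H)$.

Conversely, let $Q$ be a cube-trace clique in $\Gamma_m(H)$, with witness $\phi$. If $k=0$, then $H$ is the whole cube. So assume $k\ge2$. Fix a cell $S$, and let $R$ be its set of $m$ fixed coordinates. After flipping labels, we may assume that $\emptyset\in H\cap S$ and $\phi(S)=\emptyset$. Then every $F_D$ is a vertex. Let $t(D)$ be the number of cells that meet $F_D$.

We first compute the sum of the $t(D)$. Counting the points of the cube by size gives
\[
\sum_{T\in Q}z^{|E(T)|}(1+z)^k=(1+z)^n.
\]
Hence exactly $\binom mr$ cells have $|E(T)|=r$. This is also the number of $r$-subsets of $R$. By~\eqref{eq:meet},
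\begin{equation}\label{eq:average}
\sum_D t(D)=\sum_{r=0}^{k}\binom mr\binom{n-r}{k-r}=\sum_D 2^{|D\cap R|}.
\end{equation}

Next we bound each term from below. For $j\in R$, let $T_j$ be the cell containing the point $\{j\}$. It differs from $S$, so $E(T_j)=\{j\}$. The cells meeting $F_D$ are mapped by $\phi$ onto a subcube through $\emptyset$, that is, onto all subsets of some $L(D)\subseteq[m]$. Thus
\[
t(D)=2^{|L(D)|},\qquad\text{and}\qquad \phi(T_j)\subseteq L(D)\iff j\in D.
\]
Given $j\in D\cap R$, form $D^*$ from $D$ by replacing $j$ with any coordinate outside $D$. Then $L(D^*)$ contains $\phi(T_i)$ for every other $i\in D\cap R$, and it does not contain $\phi(T_j)$. So each of the sets $\phi(T_j)$, for $j\in D\cap R$, has an element that lies in none of the others. Therefore $|L(D)|\ge|D\cap R|$. Together with~\eqref{eq:average}, this gives
\[
t(D)=2^{|D\cap R|}\qquad\text{for every }D.
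\]

Now let $j\in R$ and $a\notin R$. Since $k\ge2$, there is a $k$-set $D$ with $a\in D$ and $D\cap R=\{j\}$. The face $F_D$ meets only two cells, namely $S$ and $T_j$. Its point $\{j,a\}$ is not in $S$, so it lies in $T_j$. Hence $a$ is free in $T_j$. This holds for all $a\notin R$, so $T_j$ is obtained from $S$ by flipping the label of $j$.

Since $S$ and $j$ were arbitrary, $Q$ is closed under flipping one label. It therefore contains every labeling of $R$, and $R$ is shattered.
\end{proof}

\subsection{Preserving Littlestone dimension}

We transport a shattered tree along an isomorphism, working from the leaves to the root. Call two subcubes \emph{twins} if one is obtained from the other by flipping one fixed coordinate. The union of twins is a subcube.

Let $f:\Gamma_m(H)\to\Gamma_m(K)$ be an isomorphism, and let $Q$ be a clique of size $2^m$. Then $Q$ and $f(Q)$ both partition the cube. If $A$ is a union of cells of $Q$, write $f(A)$ for the union of their images.

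\begin{lemma}\label{lem:twins}
Let $k\ge2$, and let $A,B$ be twins, each a union of cells. If $f(A)$ and $f(B)$ are subcubes, then they are twins.
\end{lemma}

\begin{proof}
Center $f$ at a concept in $A$, so that $A$ and $f(A)$ contain $\emptyset$. Distinct cells $T$ have distinct sets $E(T)$, because $E(T)\in T$. Let $i$ be the coordinate separating $A$ from $B$, and let $T_0\subseteq B$ be the cell containing $\{i\}$. Then $E(T_0)=\{i\}$. By Lemma~\ref{lem:count}(i), $E(fT_0)=\{j\}$ for some $j$. So $\{j\}\in f(B)$, and $j$ is fixed in $f(A)$.

Let $u$ be free in $f(A)$, and let $T$ be the cell with $\{j,u\}\in f(T)$. We claim that $T\subseteq B$. The face $f(T)$ is not contained in $f(A)$, so it is disjoint from $f(A)$. Hence $E(fT)$ is neither $\emptyset$ nor $\{u\}$. If it is $\{j\}$, then $T=T_0$.

The remaining case is $E(fT)=\{j,u\}$. Since $k\ge2$, Lemma~\ref{lem:count}(i) gives $E(T)=\{i,v\}$ for some $v\ne i$. Suppose that $v$ is fixed in $A$. Then the cell $T_1$ containing $\{v\}$ lies outside $A$ and has $E(T_1)=\{v\}$. By the same lemma, $E(fT_1)$ is a one-element subset of $\{j,u\}$. It is not $\{j\}$, because $T_1\ne T_0$. So $f(T_1)$ meets $f(A)$ at $\{u\}$, a contradiction. Thus $v$ is free in $A$, the point $\{i,v\}$ lies in $B$, and $T\subseteq B$.

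By the claim, every free coordinate of $f(A)$ is free in $f(B)$. The two subcubes have equal size, so $f(B)$ is obtained from $f(A)$ by flipping $j$.
\end{proof}

\begin{theorem}\label{thm:ldim}
Let $n\ge m$ and $n\ne m+1$. If $G^{\df}_m(H)\cong G^{\df}_m(K)$, then $\Ldim(H)\ge m$ if and only if $\Ldim(K)\ge m$.
\end{theorem}

\begin{proof}
If $k=0$, each condition says that the class has $2^n$ concepts, which the graph detects. Let $k\ge2$, and suppose that $H$ shatters a tree of depth $m$. Its leaves form a clique $Q$ of size $2^m$. Each node corresponds to a subcube that is a union of cells, and siblings correspond to twins. By Lemma~\ref{lem:twins} and induction from the leaves, the image of each node is a subcube, and the images of siblings are twins. Label each internal node by the coordinate separating the images of its children. This gives a decision tree of depth $m$ with leaves $f(Q)$, all of which meet $K$. The converse is symmetric.
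\end{proof}

\section{Twisted classes}\label{sec:twist}

We now show that both theorems fail when $n=m+1$, even if the graphs of all orders are given. Single out two coordinates $a,b$, and write points as $(\alpha,\beta,w)$, where $\alpha,\beta$ are the labels of $a,b$ and $w\subseteq X\setminus\{a,b\}$. Define the \emph{wall} $W$ and the \emph{twist} $\tau$ by
\[
W=\{(\alpha,\beta,w):\alpha\ne\beta,\ |w|\in\{2,3\}\},
\qquad
\tau(\alpha,\beta,w)=
\begin{cases}
(\alpha,\beta,w),&|w|\le2,\\
(\beta,\alpha,w),&|w|\ge3.
\end{cases}
\]
The twist is an involution, and $\tau(W)=W$.

Call a subcube with one free coordinate an \emph{edge} in that direction, and a subcube with two free coordinates a \emph{square}. For $n\ge5$, the wall contains edges in every direction except $a$ and $b$, and none in those two. It contains no square, because $|w|$ takes three values on a square that fixes $a$ and $b$.

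\begin{lemma}\label{lem:twist}
Let $Z\supseteq W$, and suppose that neither $Z$ nor $\tau(Z)$ contains a square. Put $H=\bits^X\setminus Z$ and $K=\bits^X\setminus\tau(Z)$. Then both classes shatter every set of $n-2$ points, and
\[
G^{\df}_m(H)\cong G^{\df}_m(K)\qquad\text{for every }m\ge1.
\]
\end{lemma}

\begin{proof}
Both classes meet every square. This gives the first statement, and shows that the graphs are equal for $m\le n-2$. For $m=n$, both graphs $\Gamma_m$ are complete on $|H|=|K|$ vertices. For $m>n$ there are no vertices.

Let $m=n-1$, so that faces are edges of the cube. Consider an edge $\{h,g\}$ with $h\in H$. If both endpoints have $|w|\le2$, or both have $|w|\ge3$, then $\tau$ acts on them by the same permutation of coordinates. Otherwise they have the same $\alpha,\beta$, and their values of $|w|$ are $2$ and $3$. Since $h\notin W$, we have $\alpha=\beta$, and $\tau$ fixes both endpoints. In each case $\{\tau h,\tau g\}$ is an edge meeting $K$.

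The same argument applies to $K$, which also avoids $W$. So $\tau$ is a bijection between the edges meeting $H$ and those meeting $K$. It preserves disjointness because it is a bijection on points.
\end{proof}

\begin{theorem}\label{thm:vc-twist}
For every $n\ge7$, there are classes $H,K$ on $n$ points with
\[
\VC(H)=n-1,\qquad \VC(K)=n-2,\qquad G^{\df}_m(H)\cong G^{\df}_m(K)\ \text{ for all }m\ge1.
\]
\end{theorem}

\begin{proof}
Add two edges in direction $b$ to the wall, one on each side (see Figure~\ref{fig:twist}):
\[
Z=W\cup\{(1,\beta,w):\beta\in\bits,\ |w|\in\{0,n-2\}\}.
\]
The twist fixes the first edge and turns the second into an edge in direction $a$. Before and after the twist, the two edges are at distance at least $2$ from each other and from $W$. So neither $Z$ nor $\tau(Z)$ contains a square, and Lemma~\ref{lem:twist} applies.

A class shatters $X\setminus\{x\}$ if and only if its complement contains no edge in direction $x$. The set $Z$ is nonempty and has no edge in direction $a$, so $\VC(H)=n-1$. The set $\tau(Z)$ has edges in all directions, so $\VC(K)=n-2$.
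\end{proof}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc|ccc}
$|w|$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$\\ \hline
$H$ & $00,01$ & all & $00,11$ & $00,11$ & all & $00,01$\\
$K$ & $00,01$ & all & $00,11$ & $00,11$ & all & $00,10$
\end{tabular}
\caption{The classes of Theorem~\ref{thm:vc-twist} for $n=7$. Each entry lists the allowed pairs $\alpha\beta$. The twist acts on the three right-hand columns.}
\label{fig:twist}
\end{figure}

Both of these classes have Littlestone dimension $n-1$, since a tree can read $w$ before choosing between $a$ and $b$. To separate Littlestone dimension, we rule out every coordinate as a root. For a point $p$ and a coordinate $x$, let the \emph{star} $\operatorname{St}(p,x)$ consist of $p$ and its neighbors in all directions other than $x$. The edges inside this star are exactly the edges through $p$ in directions other than $x$.

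\begin{theorem}\label{thm:ldim-twist}
For every $n\ge24$, there are classes $H,K$ on $n$ points with
\[
\Ldim(H)=n-1,\qquad \Ldim(K)=n-2,\qquad G^{\df}_m(H)\cong G^{\df}_m(K)\ \text{ for all }m\ge1.
\]
\end{theorem}

\begin{proof}
Split $X\setminus\{a,b\}$ into halves $I,J$ whose sizes differ by at most one. For each $i\in I\cup J$, choose a $5$-set $w_i$ inside the half that does not contain $i$, so that these sets have pairwise distance at least $4$. A greedy choice works. Indeed, a half of size $s\ge11$ must supply at most $s+1$ sets, each choice excludes $5s-24$ sets, and $\binom s5\ge(s+1)(5s-24)$. Put
\[
p_i=\begin{cases}(0,0,w_i),&i\in J,\\(1,1,w_i),&i\in I,\end{cases}
\qquad q_0=(0,0,\emptyset),\qquad q_1=(0,0,I\cup J),
\]
and
\[
Z=W\cup\operatorname{St}(q_0,a)\cup\operatorname{St}(q_1,a)\cup\bigcup_{i\in I\cup J}\operatorname{St}(p_i,i).
\]
The twist replaces $\operatorname{St}(q_1,a)$ by $\operatorname{St}(q_1,b)$, and maps each other piece onto itself. The centers have distance at least $4$ from one another and at least $3$ from $W$. So no edge joins two different pieces, before or after the twist. No piece contains a square, and Lemma~\ref{lem:twist} applies.

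Suppose that $K$ shatters a tree of depth $n-1$, with root $x$. Whatever $x$ is, $\tau(Z)$ contains a star $\operatorname{St}(p,x)$. The leaf containing $p$ is an edge in a direction other than $x$. It lies inside the star and so misses $K$, a contradiction. Hence $\Ldim(K)=n-2$.

For $H$, use the following tree. Query $b$. If its label is $0$, query all of $I$. If the answers show that $w\cap I=w_i$ for some $i\in J$, query every remaining coordinate except $i$. Otherwise, query every remaining coordinate except $a$. If the label of $b$ is $1$, do the same with $I$ and $J$ exchanged.

Each leaf is an edge that either has direction $a$ or consists of points with $|w|\ge5$. So no leaf lies inside $W$. The leaf through $p_i$ has direction $i$, and the leaves through $q_0$ and $q_1$ have direction $a$. So no leaf lies inside one of the stars of $Z$. Thus every leaf meets $H$. Since $H$ is not the whole cube, $\Ldim(H)=n-1$.
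\end{proof}

Theorems~\ref{thm:vc} and~\ref{thm:ldim} decide every threshold other than $n-1$. They therefore show that these examples have the only possible pair of distinct dimensions.

\begin{corollary}
Suppose that two classes on $n$ points have isomorphic duplicate-free graphs at every order. Then their VC dimensions are either equal or are $n-2$ and $n-1$. The same holds for their Littlestone dimensions.
\end{corollary}

\section{Reconstruction from duplicate-free graphs}\label{sec:reconstruction}

In this section we find the domain size needed to recover all samples of length $m$. Call $H,K$ an \emph{exceptional pair} if $n=2m-2$, each class has two concepts, and the distance between these concepts is $n$ in one class and $n-1$ in the other.

\begin{theorem}\label{thm:reconstruct}
Let $n\ge\max\{m,2m-2\}$. Then $G^{\df}_m(H)\cong G^{\df}_m(K)$ if and only if $H$ and $K$ agree at level $m$ or form an exceptional pair.
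\end{theorem}

The classes of an exceptional pair realize $2n$ and $2n-1$ samples of length one. So they do not agree at level $m$, and their graphs of order $1$ differ. Hence $G^{\df}_1$ and $G^{\df}_m$ together determine the samples of length $m$ throughout this range. The range cannot be enlarged.

\begin{theorem}\label{thm:below}
If $m\le n\le 2m-3$, then there are two classes on $n$ points that do not agree at level $m$, but whose duplicate-free graphs are isomorphic at every order.
\end{theorem}

The condition $n\ge2m-2$ says that $n\le2k+2$. We first reconstruct the concepts within distance $2k$ of a given one. Any remaining concepts are then within distance one of its antipode.

\begin{lemma}\label{lem:ball}
Let $k\ge1$ and $n\le2k+2$, let $f$ be a centered isomorphism, and put $C=\{g\in\overline H:|g|\le2k\}$. Then some permutation of $X$ maps $g$ to $g'$ for every $g\in C$.
\end{lemma}

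\begin{proof}
By~\eqref{eq:dist}, $|g'|=|g|$ for $g\in C$. It suffices to show that
\begin{equation}\label{eq:venn}
\Bigl|\bigcap_{g\in\mathcal F}g\Bigr|=\Bigl|\bigcap_{g\in\mathcal F}g'\Bigr|
\end{equation}
for every nonempty $\mathcal F\subseteq C\setminus\{\emptyset\}$. Inclusion--exclusion then shows that corresponding regions of the two Venn diagrams have equal sizes, which gives the permutation.

\medskip\noindent\emph{Case 1: some $g\in\mathcal F$ has size $s\le2k-1$.}
Put $r=\max\{1,s-k\}$, so that $r\le\min\{k,m,s\}$. For every $r$-set $E\subseteq g$, there is a $k$-set $D$ with $g\setminus D=E$. The face $T$ through $g$ with free coordinates $D$ has $E(T)=E$. By Lemma~\ref{lem:count}(i), the rule $E(T)\mapsto E(fT)$ is a well-defined bijection from the $r$-subsets of $g$ to those of $g'$.

This bijection is induced by a bijection $\sigma:g\to g'$. That is clear if $r=1$. If $r\ge2$, then $r+1\le k$ and $s=r+k>2r$. Lemma~\ref{lem:count}(i) then shows that we have an isomorphism of Johnson graphs, and Theorem~\ref{thm:johnson} applies.

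We claim that $\sigma(g\cap c)=g'\cap c'$ for every $c\in C$, which implies~\eqref{eq:venn}. Since $|c|=|c'|\le2k$, Lemma~\ref{lem:count}(ii) gives
\[
E\subseteq c\iff\sigma(E)\subseteq c'\qquad\text{for every $r$-set }E\subseteq g.
\]
This proves the claim if $r=1$. It also proves it if $|g\cap c|\ge r$, by taking the union of all $r$-sets $E\subseteq g\cap c$.

Otherwise $r\ge2$, so $k\ge3$, and both $g\cap c$ and $g'\cap c'$ have fewer than $r$ elements. The $r$-sets $E\subseteq g$ that minimize $|E\cup c|$ are those containing $g\cap c$. Their intersection is $g\cap c$, and the minimum is
\[
|g\cup c|-k\le n-k\le k+2\le2k.
\]
The same statements hold for $g'$ and $c'$. By Lemma~\ref{lem:count}(ii), $\sigma$ maps minimizers onto minimizers. Taking intersections proves the claim.

\medskip\noindent\emph{Case 2: every $g\in\mathcal F$ has size $2k$.}
If $n\le2k+1$, both sides of~\eqref{eq:venn} equal $n-(n-2k)|\mathcal F|$. Let $n=2k+2$, so that the complements $X\setminus g$ are pairs. A face $F_D$ meets some face through $g$ if and only if $|g\setminus D|\le k$, that is, if and only if $D\subseteq g$. So, for every nonempty subfamily of $\mathcal F$, the number of $k$-subsets of its intersection is preserved.

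Since $n-3\ge k$, it follows that a set of complementary pairs covers exactly three points if and only if its image does. Thus the correspondence $X\setminus g\mapsto X\setminus g'$ preserves, in both directions, whether two pairs meet and whether three pairs form a triangle. Two or more pairs have a common point exactly when they meet pairwise and do not form a triangle. Hence all intersection sizes of the complements are preserved. By inclusion--exclusion so is the size of their union, which gives~\eqref{eq:venn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruct}]
Faces through two points at distance greater than $2k$ are disjoint. For an exceptional pair we have $n-1=2k+1$, so both graphs $\Gamma_m$ are complete bipartite with sides of size $\binom nm$. Classes that agree at level $m$ also have isomorphic graphs.

Conversely, let $f$ be an isomorphism, and suppose that $H$ and $K$ do not agree at level $m$. If $k=0$, then $n\le2$ and $|H|=|K|$, and inspection leaves only the exceptional pair. So let $k\ge1$. Center $f$ at any $h\in\overline H$. By Lemma~\ref{lem:ball}, we may assume that $g'=g$ for all $g\in C$. If $n\le2k+1$, the only possible concept outside $C$ is $X$, and $X'=X$ by~\eqref{eq:dist}. Then $\overline H=\overline K$, a contradiction. Hence $n=2k+2\ge4$.

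Each concept outside $C$ is $X\setminus P$ for some $P$ with $|P|\le1$. Its image is $X\setminus P'$, with $|P'|\le1$. Since $d(g,X\setminus P)=n-|g\sd P|$, equation~\eqref{eq:dist} gives
\begin{equation}\label{eq:far}
\max\{|g\sd P|,1\}=\max\{|g\sd P'|,1\}\qquad(g\in C).
\end{equation}

Suppose that $|P|=|P'|$ for all such $P$. When $P=\{x\}$ and $P'=\{y\}$, equation~\eqref{eq:far} shows that $x$ and $y$ lie in the same members of $C$. The injection $x\mapsto y$ therefore extends to a permutation of $X$ that fixes each member of $C$. This permutation maps $\overline H$ onto $\overline K$, a contradiction.

So $\{P,P'\}=\{\emptyset,\{x\}\}$ for some $P$ and $x$, and then~\eqref{eq:far} forces $C\subseteq\{\emptyset,\{x\}\}$. Call two distinct concepts \emph{near} if their distance is at most $n-2$. Nearness is preserved, by~\eqref{eq:dist}. As $h$ was arbitrary, every concept of $\overline H$ or $\overline K$ is near at most one other.

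If $C=\{\emptyset,\{x\}\}$, then $\{x\}$ is near only $\emptyset$, so every $P$ and every $P'$ is $\emptyset$ or $\{x\}$. The injection $P\mapsto P'$ is not the identity, so it is $P\mapsto P\sd\{x\}$. Flipping the label of $x$ then maps $\overline H$ onto $\overline K$, a contradiction.

Hence no two concepts are near. Two concepts outside $C$ would have distance at most $2\le n-2$, so there is exactly one. Thus $\overline H$ and $\overline K$ have two concepts each, at distances $n$ and $n-1$ in some order. A one-element class is its own closure, so $H=\overline H$ and $K=\overline K$. They form an exceptional pair.
\end{proof}

For the lower bound, we use an asymmetry that only long samples detect, and a concept so distant that the graphs of long samples cannot locate it.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Note that $m\ge3$. Choose $a\in X$ and $A\subseteq X\setminus\{a\}$ with $|A|=m-1$. Put
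\[
B=\{\emptyset\}\cup\{\{i\},\{i,a\}:i\in A\},\qquad H=B\cup\{X\setminus\{a\}\},\qquad K=B\cup\{X\}.
\]

Let $\ell<m$. A length-$\ell$ sample consistent with $\{a\}$ omits some point of $A\cup\{a\}$, and flipping that point turns $\{a\}$ into a member of $B$. So adding $\{a\}$ to $H$ and $K$ creates no new samples of length $\ell$. Flipping the label of $a$ exchanges the two enlarged classes. Hence $H$ and $K$ agree at level $\ell$.

Let $m\le\ell\le n$. Both $X\setminus\{a\}$ and $X$ have distance at least $n-2>2(n-\ell)$ from every member of $B$. So each of $\Gamma_\ell(H)$ and $\Gamma_\ell(K)$ is the complete join of $\Gamma_\ell(B)$ with an independent set of size $\binom n\ell$. For $\ell>n$, the graphs are empty.

It remains to compare the closures at level $m$. A member of $\overline B$ is a subset of $A\cup\{a\}$ with at most one element of $A$. It is not $\{a\}$, whose restriction to the $m$-set $A\cup\{a\}$ is not realized by $B$. So $\overline B=B$. An independent set in a join lies on one side, and hence $\overline H=H$ and $\overline K=K$. Finally, $K$ has one more pair of concepts at distance $n$ than $H$ has, because $\emptyset\in B$ and $\{a\}\notin B$. No signed relabeling maps $H$ onto $K$.
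\end{proof}

\section{Universal learning rates}\label{sec:rates}

We now turn to Problem~\ref{prob:uniform} and to ordinary contradiction graphs on a countable domain. An \emph{infinite Littlestone tree} is an infinite complete binary decision tree whose finite paths from the root are all realizable. An \emph{infinite VCL tree} is defined in the same way, except that a node at depth $j\ge0$ carries $j+1$ points and has one child for each of their $2^{j+1}$ labelings. We use the following theorem only for classes that are closed in the product topology, for which its measurability assumption holds.

\begin{theorem}[Bousquet et al.~\cite{BHMHY}]\label{thm:trichotomy}
Let $H$ be a closed class on a countable domain, with $|H|\ge3$. Its optimal universal learning rate from $t$ realizable examples is $e^{-t}$ if it has no infinite Littlestone tree, and $1/t$ if it has an infinite Littlestone tree but no infinite VCL tree. If it has an infinite VCL tree, it requires arbitrarily slow rates.
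\end{theorem}

\begin{theorem}\label{thm:rates}
There are learning-equivalent closed classes $H_0,H_1,H_2$ on countable domains whose optimal universal rates are $e^{-t}$, $1/t$, and arbitrarily slow, respectively. In particular, $G_m(H_0)\cong G_m(H_1)\cong G_m(H_2)$ for every $m\ge1$.
\end{theorem}

\begin{proof}
Let $C$ be a closed class on $\mathbb N$ that contains $\emptyset$. For $j\ge1$, let $L_j$ consist of the sets that agree with a member of $C$ on $[j]$ and have at most $j$ elements outside $[j]$. Put
\[
B_r(C)=\bigcup_{j\le r}L_j,\qquad B_\infty(C)=C\cup\bigcup_{j\ge1}L_j.
\]
These classes contain $\emptyset$ and have three properties.
\begin{enumerate}[label=(\roman*)]
\item For finite $r$, the class $B_r(C)$ is closed and its members have size at most $2r$. So it is countable and has finite VC dimension.
\item If $C$ does not realize a sample supported in $[r]$, then every member of $B_\infty(C)$ that realizes it lies in $B_r(C)$. Together with (i), this shows that $B_\infty(C)$ is closed.
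\item For $m\le r\le\infty$, the classes $B_r(C)$ and $B_m(C)$ realize the same samples of length at most $m$. Indeed, a member of $B_r(C)\setminus B_m(C)$ agrees with a member of $C$ on $[m]$. Deleting its elements that lie outside both $[m]$ and the sample gives a member of $L_m$.
\end{enumerate}

The \emph{sum} $\bigoplus$ of classes containing $\emptyset$ places them on disjoint blocks and takes their union. A sum of closed classes is closed. A sample with a positive example is realizable by the sum exactly when its positive examples lie in one block and its restriction to that block is realizable there.

Let $\mathcal P$ be the class of all subsets of $\mathbb N$. Identify $\mathbb N$ with $\mathbb Q$, and let $\mathcal T$ be the closed class of all downward closed sets of rationals. Define
\[
H_0=\bigoplus_{r\ge1}\bigl(B_r(\mathcal T)\oplus B_r(\mathcal P)\bigr),\qquad
H_1=H_0\oplus B_\infty(\mathcal T),\qquad
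H_2=H_0\oplus B_\infty(\mathcal P).
\]
Fix $m$. By (iii), replacing every index $r\ge m$, including $\infty$, by $m$ does not change the samples of length $m$. After this replacement, all three classes have the same summands of index below $m$, together with countably infinitely many copies of each of $B_m(\mathcal T)$ and $B_m(\mathcal P)$. Matching the blocks shows that they agree at level $m$.

By compactness, a closed class with an infinite Littlestone tree realizes every branch, and so is uncountable. Hence the countable class $H_0$ has no such tree. The class $H_2$ shatters an infinite set, so it has an infinite VCL tree. The class $H_1$ has an infinite Littlestone tree, obtained by bisecting rational intervals.

Suppose that $H_1$ has an infinite VCL tree. Follow the label $1$ at the root. All consistent concepts now lie in one block. By (i), this must be the block of $B_\infty(\mathcal T)$. The next node carries two points of that block, and $\mathcal T$ fails to realize one of their four labelings. Follow that labeling. By (i) and (ii), the concepts that remain have finite VC dimension, so they cannot shatter arbitrarily large nodes. This is a contradiction. Theorem~\ref{thm:trichotomy} now gives the three rates.
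\end{proof}

\section{Discussion}\label{sec:discussion}

We have replaced the infinite-domain hypothesis of~\cite{CIR} by exact conditions on the domain size. For reconstruction, all values of $m$ and $n\ge m$ are settled. For the two dimensions, finitely many cases of $n=m+1$ remain. Theorem~\ref{thm:reconstruct} rules out a counterexample for $n\le4$, and we have not tried to lower the bounds $n\ge7$ and $n\ge24$ in Section~\ref{sec:twist}.

The classes in Theorem~\ref{thm:rates} all have infinite VC dimension. For a class of finite VC dimension, the graphs rule out arbitrarily slow rates, because they determine that dimension. We leave open whether they then distinguish the exponential rate from the linear one.

\end{document}
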